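# Scaling BFGS updates for large scale convex optimization: sharp rates under decay of the Hessian spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study BFGS methods with Wolfe line searches on convex functions with a bounded initial level set. On this set the Hessian is assumed to be bounded above by one unknown matrix whose $j$th eigenvalue is $O(j^{-q})$. The case $q=1$ includes matrices of bounded trace.

We give a scaling rule, with a parameter $\nu\ge q$, for which the error after $k$ iterations is $O(k^{-2-q})$. This holds if either the objective has a Lipschitz derivative of order greater than $\nu+2$, or the Hessian is also bounded below by a fixed positive multiple of the same matrix. No method whose steps lie in the span of the gradients has a better worst-case order.

Under the second hypothesis, and for $q>0$, we show that the worst-case error of the standard BFGS method is of the exact order $(\log k/k)^{2+q}$. On this class, therefore, standard BFGS already beats the order $k^{-2}$ of accelerated gradient methods, and scaling saves precisely a logarithmic factor in the number of iterations. All constants are independent of the number of variables.

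**Keywords** Convex optimization · BFGS method · Self-scaling · Reduced Hessian · Worst-case complexity

## 1 Introduction

We seek the least value $f^*$ of a convex, twice continuously differentiable function $f$ of $n$ variables. Our interest is in problems so large that the calculation ends well before $n$ iterations, so we want estimates that do not involve $n$. Writing $g_k=\nabla f(x_k)$, we consider methods of the following form.

**Algorithm 1**

*Step 0* Choose $x_0$, $\tau_0>0$ and $0<c_1<c_2<1$. Set $H_0:=\tau_0I$ and $k:=0$.

*Step 1* Stop if $g_k=0$. Otherwise set $d_k:=-H_kg_k$.

*Step 2* Find any $\alpha_k>0$ for which $\delta_k:=\alpha_kd_k$ and $x_{k+1}:=x_k+\delta_k$ satisfy the Wolfe conditions
$$f(x_{k+1})\le f(x_k)+c_1g_k^T\delta_k,\qquad g_{k+1}^T\delta_k\ge c_2g_k^T\delta_k. \tag{1.1}$$
Set $\gamma_k:=g_{k+1}-g_k$.

*Step 3* Choose $\tau_{k+1}>0$ and form
$$H_{k+1}:=\frac{\tau_{k+1}}{\tau_k}\Big(I-\frac{\delta_k\gamma_k^T}{\delta_k^T\gamma_k}\Big)H_k\Big(I-\frac{\gamma_k\delta_k^T}{\delta_k^T\gamma_k}\Big)+\frac{\delta_k\delta_k^T}{\delta_k^T\gamma_k}. \tag{1.2}$$
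Increase $k$ and return to Step 1.

The choice $\tau_k\equiv\tau_0$ gives the *standard* BFGS method. Other choices give self-scaling methods in the sense of Oren and Luenberger [10].

Buhmann and Siegel [2] carry out the BFGS calculation in the span of the gradients, storing one vector per iteration (see also Gill and Leonard [5]). This isolates a single number, the curvature assigned to all directions not yet explored. They reset it to a geometric mean of observed curvatures, and save between 25 and 60 percent of the function evaluations in their tests. Their choice is heuristic. We ask how such a number should be chosen, and how much the choice can gain.

The answers depend on how quickly the curvature falls off as more directions are explored. We make the following assumption throughout.

**(A)** The set $\Omega=\{x:f(x)\le f(x_0)\}$ lies within distance $R$ of a minimizer $x^*$. There is a positive definite matrix $A$ with $\nabla^2f(x)\preceq A$ on $\Omega$, whose eigenvalues in decreasing order satisfy $\lambda_j(A)\le Lj^{-q}$, where $q\ge0$.

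The matrix $A$ is not available to the algorithm. We also use one or other of two further conditions.

**(S)** For an integer $p\ge2$, the $p$th derivative of $f$ is Lipschitz on $\Omega$, with constant $M$ in the operator norm.

**(V)** For some $\chi\ge1$, we have $\nabla^2f(x)\succeq A/\chi$ on $\Omega$.

For example, let $f$ be the mean of logistic terms $\ln(1+\exp(v_i^Tx))$ with $\|v_i\|\le1$, and let $\Omega$ be bounded. The mean of the matrices $v_iv_i^T$ has trace at most one, so (A) holds with $L=q=1$. Condition (S) holds for every $p$, with $M$ depending only on $p$. Condition (V) holds with $\chi$ depending only on $\max_\Omega\|x\|$.

Powell [11] proved the convergence of BFGS on convex functions by means of traces and determinants, and Byrd and Nocedal [3] developed this technique. It gives explicit rates for strongly convex functions (Jin et al. [7], Rodomanov and Nesterov [12]) and the rate $O(k^{-1})$ for smooth convex functions with bounded level sets (Ding et al. [4]). The closest result on BFGS that we know is reported by Tyurin et al. [13], who obtain the order $k^{-2}$ for linear-predictor objectives with a growth condition. This is the order of Nesterov's method [9], and it is optimal if only the largest eigenvalue is bounded.

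For quadratics, conjugate gradients are known to profit from the distribution of the eigenvalues [1], and hence so does BFGS with exact line searches. Liu et al. [8] design special methods that exploit spectral decay. Their bounds are nearly optimal for quadratics. For convex functions with a Lipschitz Hessian of bounded trace their order is $k^{-7/3}$, up to logarithms. They impose the spectral condition at each point separately, which is less restrictive than a common bound $A$.

Section 2 collects properties of Algorithm 1, and Sect. 3 derives the new scaling. In Sect. 4 we prove that it gives the rate $k^{-2-q}$ under (V), or under (S) with $p$ large enough. In Sect. 5 we prove the rate $(\log k/k)^{2+q}$ for the standard method under (V), when $q>0$. For the logistic example these rates are $k^{-3}$ and $(\log k/k)^3$. Section 6 shows that both orders are sharp. We assume exact arithmetic, and we count iterations rather than the trials within line searches.

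## 2 Properties of scaled BFGS updates

If the algorithm stops, it has found a minimizer, so we consider only iterations with $g_k\ne0$. We write $\|v\|_X^2=v^TXv$ and
$$e_k=x_k-x^*,\qquad h_k=f(x_k)-f^*,\qquad \Delta_k=h_k-h_{k+1},$$
$$a_k=-g_k^T\delta_k,\qquad b_k=\delta_k^T\gamma_k,\qquad \psi_k=g_k^Te_k .$$
Convexity gives $\psi_k\ge h_k$, and (1.1) gives $\Delta_k\ge c_1a_k$ and $b_k\ge(1-c_2)a_k$. Also $\gamma_k=G\delta_k$, where $G\preceq A$ is the mean Hessian along the step. Hence the Cauchy–Schwarz inequality yields
$$\gamma_k\gamma_k^T/b_k\preceq A. \tag{2.1}$$

We work with the normalized matrices $P_k=\tau_kH_k^{-1}$, so that $P_0=I$, and with the numbers
$$\mu_k=g_k^TP_k^{-1}g_k,\qquad \omega_k=\frac{\delta_k^TP_k\delta_k}{\delta_k^T\gamma_k}=\frac{\alpha_k\tau_ka_k}{b_k}. \tag{2.2}$$
Thus $1/\omega_k$ is the curvature along the step, measured in the metric $P_k$. Since $\mu_k=a_k/(\alpha_k\tau_k)$, we have
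$$\omega_k\mu_k\le\frac{a_k}{1-c_2}\le\frac{\Delta_k}{c_0},\qquad c_0:=c_1(1-c_2). \tag{2.3}$$

The first assertion below is Lemma 1 of [2] with scaling included. The others are direct consequences of the updating formula.

**Lemma 1** *Let $S_k=\operatorname{span}\{g_0,\dots,g_k\}$. Then $\delta_k\in S_k$, and $H_k$ equals $\tau_kI$ on $S_k^\perp$. Moreover,*
$$P_{k+1}=P_k-\frac{g_kg_k^T}{\mu_k}+\tau_{k+1}\frac{\gamma_k\gamma_k^T}{b_k},\qquad \frac{\det P_{k+1}}{\det P_k}=\frac{\tau_{k+1}}{\omega_k}, \tag{2.4}$$
*and every $z\in\mathbb R^n$ satisfies*
$$\|x_{k+1}-z\|_{P_{k+1}}^2=\|x_k-z\|_{P_k}^2-\frac{(g_k^T(x_k-z))^2}{\mu_k}+\tau_{k+1}\frac{(\gamma_k^T(x_{k+1}-z))^2}{b_k}. \tag{2.5}$$

*Proof* If $H_k=\tau_kI$ on $S_k^\perp$, then by symmetry $H_k$ maps $S_k$ into itself, so $\delta_k\in S_k$. A vector in $S_{k+1}^\perp$ is then orthogonal to $\delta_k$ and $\gamma_k$, and (1.2) multiplies it by $\tau_{k+1}$. The first assertion follows by induction.

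Dividing (1.2) by $\tau_{k+1}$ shows that $P_{k+1}$ is the ordinary BFGS update of $P_k$ for the pair $(\delta_k,\tau_{k+1}\gamma_k)$. The usual formulae for this update and its determinant, with $P_k\delta_k=-\alpha_k\tau_kg_k$, give (2.4).

The positive semidefinite matrix $P_k-g_kg_k^T/\mu_k$ annihilates $\delta_k$. Its quadratic form therefore takes the same value at $x_k-z$ and $x_{k+1}-z$, which gives (2.5). □

We define
$$m_k=\frac1k\sum_{j<k}\sqrt{\omega_j},\qquad W_k=\sum_{j<k}\frac{h_j^2}{\mu_j}.$$
Identity (2.5) with $z=x^*$ will bound $W_k$ from above, and determinants will bound $m_k$ from below. The next lemma combines the two. A similar sum of square roots governs Güler's accelerated proximal method [6].

**Lemma 2** *For every choice of the scalings,*
$$h_k\le\frac{2W_{k+1}}{c_0(k+1)^2m_{k+1}^2}. \tag{2.6}$$

*Proof* By (2.3) and the Cauchy–Schwarz inequality,
$$c_0\Big(\sum_{j\le k}\sqrt{\omega_j}\Big)^2\le\Big(\sum_{j\le k}\sqrt{\Delta_j/\mu_j}\Big)^2\le W_{k+1}\sum_{j\le k}\frac{\Delta_j}{h_j^2}.$$
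For $j<k$ we use $\Delta_j/h_j^2\le1/h_{j+1}-1/h_j$, and for $j=k$ we use $\Delta_k\le h_k$. The last sum is thus at most $2/h_k$. □

## 3 Derivation of a new scaling

By (2.4), large values of $\tau_k$ tend to produce large values of $\omega_k$, which improves (2.6). However, they also magnify the last term of (2.5). We therefore let $\tau_k$ exceed the mean $m_k^2$ by a fixed factor, subject to two safeguards.

**Algorithm 2** As in Algorithm 1, but choose $\nu\ge0$ in Step 0, put $\theta:=\exp(\nu+1)$, and use in Step 3
$$\tau_{k+1}:=\theta\,\min\big\{\,m_{k+1}^2,\ \omega_k,\ \tau_0(k+1)^\nu\,\big\}. \tag{3.1}$$

The idea of averaging all observed curvatures comes from [2], and $\tau_{k+1}=\omega_k$ would be the rule of [10]. In contrast to [2], we measure curvature in the current metric, use a power mean, and rescale the explored subspace as well.

By Lemma 1, the implementation in [2, Algorithm 3], with its tolerance set to zero, still applies. Before the update one multiplies the reduced inverse Hessian by $\tau_{k+1}/\tau_k$, and one takes $\tau_{k+1}$ as any new diagonal entry. The work remains $2nk+O(k^2)+O(n)$ multiplications per iteration.

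The next lemma shows that the rule finds a sufficiently large scale without being told $A$, $L$ or $q$.

**Lemma 3** *Let (A) hold with $q\le\nu$. Then Algorithm 2 gives $m_k^2\ge c\,k^q/L$ for all $k\ge1$, where $c>0$ depends only on $\nu$ and $\tau_0L$.*

*Proof* We shall use the inequality
$$\det(I+XY)\le\det(I+Y)\prod_j\max\{1,\lambda_j(X)\} \tag{3.2}$$
for positive semidefinite $X$ and $Y$. To verify it, take $X$ diagonal and expand both determinants in the principal minors of $Y$, which are nonnegative.

Put $s=\nu+2$. Choose $\epsilon\in(0,1)$ with $\epsilon+2s\epsilon^{1/s}<1-2/\mathrm e$, and let $c=\min\{\epsilon^3/\theta,\tau_0L\}$. Suppose that $N$ is the first index with $m_N^2<cN^q/L$. We estimate $\det P_N$ in two ways.

For $1\le k\le N$, both $m_k^2$ and $\tau_0k^\nu$ are at least $m_N^2(k/N)^q$. Hence
$$\tau_k/\omega_{k-1}\ge\theta\,(k/N)^q\min\{1,m_N^2/\omega_{k-1}\}.$$
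We have $N!\ge(N/\mathrm e)^N$ and $\ln\max\{1,t\}\le t/\mathrm e$. Moreover, the $N$ numbers $\sqrt{\omega_{k-1}}/m_N$ have mean one. Thus (2.4) gives
$$\ln\det P_N\ge N(\ln\theta-q-2/\mathrm e)\ge N(1-2/\mathrm e). \tag{3.3}$$

On the other hand, $km_k$ increases with $k$, so
$$\tau_k\le\theta m_N^2(N/k)^2\le\epsilon^3(N^q/L)(N/k)^2.$$
By (2.1), $\gamma_k/\sqrt{b_k}=A^{1/2}u_k$ with $\|u_k\|\le1$. Let $U$ have the columns $u_0,\dots,u_{N-1}$, and put $D=\operatorname{diag}(\epsilon N^2/k^2)_{k=1}^N$ and $\tilde A=\epsilon N^qA/L$. Omitting the negative terms in (2.4), we find
$$\det P_N\le\det(I+\epsilon DU^T\tilde AU).$$

Here $\tilde A$ may be replaced by its compression $\hat A$ to the range of $U$. This matrix has at most $N$ nonzero eigenvalues, the $j$th being at most $\epsilon(N/j)^q$. We apply (3.2) with $X=D$, use $\det(I+\epsilon U^T\hat AU)=\det(I+\epsilon\hat AUU^T)$, and apply (3.2) again with $X=\hat A$. Since $\det(I+\epsilon UU^T)\le\exp(\epsilon N)$, we obtain
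$$\ln\det P_N\le\epsilon N+2\sum_{j=1}^N\ln\max\{1,\epsilon(N/j)^s\}.$$
The sum is at most $N\int_0^1\ln\max\{1,\epsilon t^{-s}\}\,dt=Ns\epsilon^{1/s}$. By the choice of $\epsilon$, this contradicts (3.3). □

## 4 Convergence results—scaled updates

It remains to control the last term of (2.5). Under (S), the reason it is small is that a smooth function cannot have much curvature along a segment on which its values hardly change.

**Lemma 4** *Let (A) and (S) hold, and put $\beta=(p-1)/(p+1)$ and $K=LR^2/c_1+MR^{p+1}$. For $0<\epsilon\le1$, every step of Algorithm 1 satisfies*
$$\frac{(\gamma_k^Te_{k+1})^2}{b_k}\le\epsilon\,\frac{\psi_k^2}{a_k}+\frac C\epsilon K^{1-\beta}a_k^\beta, \tag{4.1}$$
*with $C=34p^8$. If (V) holds instead of (S), then (4.1) is true for every $p\ge2$, with $M=0$ and $C=\chi^2$.*

*Proof* We omit the index $k$ from $a,b,\psi,\delta,\gamma$. Note that $a\le h_0/c_1\le K$.

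Under (V), the left side of (4.1) is at most $\|e_{k+1}\|_A^2$, by (2.1). The assertion follows from
$$\|e_{k+1}\|_A^2\le2\chi h_{k+1}\le2\chi\psi\le\epsilon\psi^2/a+\chi^2a/\epsilon.$$

Under (S), put $u=(a/K)^{1/(p+1)}\le1$. For $0\le t\le1$ let $y_t=x_k+t\delta$, and consider
$$\phi(r)=f\big(y_t-r(y_t-x^*)\big)-f(x_k),\qquad0\le r\le u.$$
The argument of $f$ is a convex combination of $x_k$, $x_{k+1}$ and $x^*$, so $\phi\le0$. The tangent plane at $x_k$ gives $\phi(r)\ge-t(1-r)a-r\psi\ge-a-u\psi$.

The Taylor polynomial of $\phi$ at zero of degree $p$ differs from $\phi$ by at most $Ku^{p+1}=a$. Its modulus on $[0,u]$ is therefore at most $2a+u\psi$. By Markov's inequality, differentiating a polynomial of degree at most $p$ multiplies its maximum modulus on $[0,u]$ by at most $2p^2/u$. Applying this twice, we find
$$(y_t-x^*)^T\nabla^2f(y_t)(y_t-x^*)=\phi''(0)\le\Lambda:=4p^4(2a+u\psi)/u^2.$$

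Now write
$$\gamma^Te_{k+1}=\int_0^1\delta^T\nabla^2f(y_t)(y_t-x^*)\,dt+\int_0^1(1-t)\,\delta^T\nabla^2f(y_t)\,\delta\,dt.$$
The first integral has modulus at most $\sqrt{b\Lambda}$. The second equals $a-\Delta_k$ and lies in $[0,b]$, so it is at most $\sqrt{ab}$. Hence the left side of (4.1) is at most $2\Lambda+2a$. Finally we use
$$8p^4\psi/u\le\epsilon\psi^2/a+16p^8a/(\epsilon u^2),\qquad a/u^2=K^{1-\beta}a^\beta.\qquad\square$$

**Theorem 1** *Let (A) hold, and let Algorithm 2 be applied with $\nu\ge q$ and arbitrary Wolfe steps.*

*(i) If (S) holds with $p>\nu+2$, then*
$$f(x_k)-f^*\le C\,\frac{LR^2+MR^{p+1}}{k^{2+q}},\qquad k\ge1, \tag{4.2}$$
*where $C$ depends only on $\nu,p,c_1,c_2$ and $\tau_0L$. If $p=\nu+2$, the same bound holds with the additional factor $(1+\ln k)^{(p+1)/2}$.*

*(ii) If (V) holds, then (4.2) is true with $M=0$, and $C$ depends only on $\nu,\chi,c_1,c_2$ and $\tau_0L$.*

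*Proof* In case (ii) we take $p=\lfloor\nu\rfloor+3$ and $M=0$. We use Lemma 4 with $\epsilon=(1-c_2)/(2\theta)$. The safeguard $\tau_{k+1}\le\theta\omega_k$ and (2.3) give $\epsilon\tau_{k+1}/a_k\le1/(2\mu_k)$. So the first term on the right of (4.1) consumes at most half of the negative term in (2.5) with $z=x^*$. Summing, and using $\psi_k\ge h_k$ and $a_k\le\Delta_k/c_1$, we obtain
$$W_N\le2R^2+CK^{1-\beta}\sum_{k<N}\tau_{k+1}\Delta_k^\beta. \tag{4.3}$$

Let $J\le N$ be a power of two, and consider those $k<N$ with $J\le k+1<2J$. By (3.1) and Lemma 2,
$$\tau_{k+1}\le C\min\{X/h_k,Y\},\qquad X=W_N/J^2,\quad Y=\tau_0J^\nu.$$
The function $h\mapsto\min\{X/h,Y\}$ is nonincreasing. Summing over these $k$ therefore gives
$$\sum\tau_{k+1}^{1/\beta}\Delta_k\le C\int_0^\infty\min\{X/h,Y\}^{1/\beta}\,dh=\frac{C\,XY^{1/\beta-1}}{1-\beta}.$$
By Hölder's inequality and the identity $2\beta=(1-\beta)(p-1)$,
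$$\sum\tau_{k+1}\Delta_k^\beta\le CJ^{1-\beta}X^\beta Y^{1-\beta}=CW_N^\beta\big(\tau_0J^{\nu+2-p}\big)^{1-\beta}.$$

We add these bounds over $J$ and substitute them in (4.3). Young's inequality absorbs the factor $W_N^\beta$, leaving
$$W_N\le CR^2+C\tau_0K\Big(\sum_{2^i\le N}2^{i(\nu+2-p)(1-\beta)}\Big)^{(p+1)/2}.$$
The sum is bounded if $p>\nu+2$, and it is at most $1+\log_2N$ if $p=\nu+2$. We take $N=k+1$ and insert this estimate and Lemma 3 into (2.6). □

Restarts turn the theorem into a result for fixed storage.

**Corollary 1** *Let the hypotheses of Theorem 1 hold, with $p>\nu+2$ in case (i), and suppose that $f(x)-f^*\ge\frac12\lambda_*\|x-x^*\|^2$ on $\Omega$, where $\lambda_*>0$. Let Algorithm 2 be restarted, with the same $\tau_0$, every $m$ iterations, where*
$$m^{2+q}\ge4C(L+MR^{p-1})/\lambda_*.$$
*Then each cycle at least halves the error, and only $m+O(1)$ vectors of length $n$ are stored.*

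*Proof* If a cycle begins with error $h$, then (A) holds for it with the radius $\min\{R,(2h/\lambda_*)^{1/2}\}$. Now apply (4.2). □

## 5 Convergence results—unscaled updates

Without scaling, the determinant argument of Sect. 3 only bounds $m_k$ away from zero, and Lemma 2 gives no more than the order $k^{-2}$. To go further, we show that the method must alter its matrix in at least a constant times $N/\log N$ directions during $N$ iterations, unless the error is already small. Most of these directions have little curvature, so the gradient changes slowly along them. This is compatible with a bounded sum $W_N$ only if the error is small.

**Theorem 2** *Let (A) and (V) hold with $q>0$. Then the standard BFGS method, with arbitrary Wolfe steps, satisfies*
$$f(x_N)-f^*\le CLR^2\Big(\frac{\ln N}{N}\Big)^{2+q},\qquad N\ge2,$$
*where $C$ depends only on $q,\chi,c_1,c_2$ and $\tau_0L$.*

*Proof* Replacing $f(x)$ by $\tau_0f(Rx)/R^2$, we may assume $\tau_0=R=1$. Then $h_0\le L/2$. The letters $c$ and $C$ denote positive constants depending only on the quantities in the statement. We may suppose that $N$ exceeds such a constant and that $h_N>N^{-2-q}$.

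*Part 1: a bound on $W_N$.* By (2.4) and (2.1), $\det P_k\le(1+L)^k$. Hence
$$m_k^2\ge\Big(\prod_{j<k}\omega_j\Big)^{1/k}\ge\frac1{1+L}. \tag{5.1}$$
Lemma 2 now gives $h_j\le\min\{L/2,\,CW_k/(j+1)^2\}$ for $j<k$, so $\sum_{j<k}h_j\le C\sqrt{W_k}$. From (2.5), (2.1) and $\|e_{j+1}\|_A^2\le2\chi h_j$ we deduce $W_k+\|e_k\|_{P_k}^2\le1+C\sqrt{W_k}$. Therefore
$$W_k\le C,\qquad\|e_k\|_{P_k}^2\le C,\qquad k\le N. \tag{5.2}$$

*Part 2: a determinant decreases geometrically.* Let $J\ge1$ be a constant that will be fixed below. We consider the decrease offered by a proximal step in the current metric,
$$E_k=\max_{z\in\Omega}\varphi_k(z),\qquad\varphi_k(z)=f(x_k)-f(z)-\frac{\|x_k-z\|_{P_k}^2}{2\chi J}.$$
Clearly $E_0\le h_0$. By (5.2), $\varphi_k(x_k-te_k)\ge th_k-Ct^2$ for $0\le t\le1$, so $E_k\ge ch_k^2$. We can thus choose $\rho=cN^{-4-2q}\le\frac12$, independent of $J$, such that $E_k\ge4\rho$ for all $k\le N$. Put
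$$Q_k=P_k+JA+\rho I,\qquad\xi_k=g_k^TQ_k^{-1}g_k,$$
$$w_k=\xi_k/\mu_k\in(0,1),\qquad\zeta_k=-\ln(1-w_k).$$

We first compare $E_k$ with $\xi_k$. For $z\in\Omega$ write $v=x_k-z$ and $\ell=g_k^Tv$. Condition (V), together with $\|v\|\le2$ and $\ell^2\le\xi_k\|v\|_{Q_k}^2$, gives
$$\varphi_k(z)\le\ell-\frac{\|v\|_{P_k+JA}^2}{2\chi J}\le\ell-\frac{\ell^2}{2\chi J\xi_k}+2\rho. \tag{5.3}$$
Hence $E_k\le\frac12\chi J\xi_k+2\rho$.

For a lower bound take $v=JQ_k^{-1}g_k$, which satisfies $\|v\|_A^2\le J\xi_k$. As long as $x_k-tv$ remains in $\Omega$, with $0<t\le1$, assumption (A) gives $f(x_k-tv)\le f(x_k)-\frac12tJ\xi_k$. So the whole segment lies in $\Omega$, and
$$\varphi_k(x_k-v)\ge J\xi_k-\frac{\|v\|_{Q_k}^2}{2J}=\tfrac12J\xi_k.$$
Since $E_k\ge4\rho$, we have shown
$$\tfrac12J\xi_k\le E_k\le\chi J\xi_k. \tag{5.4}$$

Next we bound the growth of $E_k$. Dropping the last term of (2.5), we find
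$$E_{k+1}+\Delta_k\le\max_{z\in\Omega}\Big\{\varphi_k(z)+\frac{\ell^2}{2\chi J\mu_k}\Big\}.$$
This maximum is at least $E_k>2\rho$. By (5.3), a maximizer therefore has $0\le\ell\le2\chi J\xi_k/(1-w_k)$. Using (5.4) and Bernoulli's inequality, we obtain
$$E_{k+1}+\Delta_k\le E_k\Big(1+\frac{4\chi w_k}{(1-w_k)^2}\Big)\le E_k\Big(\frac{1+w_k}{1-w_k}\Big)^{2\chi}\le E_k\exp(4\chi\zeta_k).$$

By (2.3), (5.4) and $w_k\le\zeta_k$, we also have $\Delta_k/E_k\ge c_0\omega_k/(\chi J\zeta_k)$. It follows that
$$\ln\frac{E_{k+1}}{E_k}\le4\chi\zeta_k-\frac{c_0\,\omega_k\exp(-4\chi\zeta_k)}{\chi J\zeta_k}.$$
Let $\bar\zeta$ be the mean of $\zeta_0,\dots,\zeta_{N-1}$. We average the last inequality over $k<N$. The inequality of the arithmetic and geometric means and (5.1) then give
$$\frac{c_0}{\chi(1+L)}\,\frac{\exp(-4\chi\bar\zeta)}{J\bar\zeta}\le4\chi\bar\zeta+\frac{C\ln N}{N}.$$

If $\bar\zeta\le2/J$, the left side is at least $c\exp(-8\chi/J)$ and the right side is at most $8\chi/J+C(\ln N)/N$. Here $c$ and $C$ are independent of $J$. We fix $J$ so large that this is impossible for large $N$. Thus $\bar\zeta>2/J$.

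Subtracting $g_kg_k^T/\mu_k$ from $Q_k$ multiplies its determinant by $1-w_k$, and leaves a matrix that is at least $JA$. By (2.1), adding $\gamma_k\gamma_k^T/b_k$ then multiplies the determinant by at most $1+1/J$. Consequently
$$\ln\frac{\det Q_0}{\det Q_N}\ge N\Big(\bar\zeta-\frac1J\Big)\ge\frac NJ. \tag{5.5}$$

*Part 3: many directions are involved.* Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $Z=\sum_{k<N}g_kg_k^T/\mu_k$. We have
$$Q_N\succeq Q_0-Z,\qquad Q_N\succeq\tfrac12\rho\,Q_0,\qquad Q_0\succeq I.$$
Hence the $i$th smallest eigenvalue of $Q_0^{-1/2}Q_NQ_0^{-1/2}$ is at least $\max\{\rho/2,1-\sigma_i\}$. The left side of (5.5) is therefore at most $2\ln(2/\rho)\sum_i\min\{1,\sigma_i\}$.

It follows that there is an integer $r$, with $cN/\ln N\le r\le N$, such that every subspace $F$ satisfies
$$6r\le\sum_i\min\{1,\sigma_i\}\le\dim F+\sum_{k<N}\frac{\operatorname{dist}(g_k,F)^2}{\mu_k}. \tag{5.6}$$
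The second inequality holds because the last sum is the trace of $Z$ on $F^\perp$, which is at least $\sum_{i>\dim F}\sigma_i$.

*Part 4: the choice of $F$.* Put $T=N/r\le C\ln N$. Working from the left, split $\{0,\dots,N-1\}$ into maximal blocks such that each $k$ in a block with first index $k'$ satisfies
$$k-k'\le T,\qquad h_{k'}-h_k\le\frac{h_k^2}{rh_N}. \tag{5.7}$$
The first condition starts a new block at most $r$ times. If the second fails at $k$, then either $h_k\le h_{k'}/2$ or $1/h_k-1/h_{k'}\ge1/(2rh_N)$. These two events occur at most $C\ln N$ and $2r$ times, respectively. So there are at most $4r$ blocks when $N$ is large.

Let $F$ be spanned by the gradients at the first indices of the blocks and by $r$ leading eigenvectors of $A$. Then $\dim F\le5r$.

Fix $k$, and put $v=x_k-x_{k'}$ and $D_k=h_{k'}-h_k$. We have $g_k-g_{k'}=Gv$ with $0\preceq G\preceq A$, and $\|u\|_A^2\le Lr^{-q}$ for unit vectors $u\perp F$. Hence
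$$\operatorname{dist}(g_k,F)^2\le Lr^{-q}\|v\|_A^2. \tag{5.8}$$

Condition (V) implies $\|\delta_j\|_A^2\le2\chi a_j\le C\Delta_j$. Thus $\|x_j-x_{k'}\|_A^2\le CTD_k$ for $k'\le j\le k$. Identity (2.5) with $z=x_{k'}$, and (2.1), then give $\|v\|_{P_k}^2\le CT^2D_k$. Using (V) once more, and $g_k^Tv\le\sqrt{\mu_k}\,\|v\|_{P_k}$, we find
$$\|v\|_A^2\le2\chi(D_k+g_k^Tv)\le C(D_k+T^2\mu_k). \tag{5.9}$$

Substituting (5.7)–(5.9) into (5.6) yields
$$r\le Cr^{-q}\Big(\frac{W_N}{rh_N}+NT^2\Big).$$
Because $q>0$, we have $Cr^{-q}NT^2=Cr^{1-q}T^3\le r/2$ for large $N$. With (5.2) we conclude that $h_N\le Cr^{-2-q}$, which is the assertion. □

## 6 Lower bounds

Both theorems are sharp on one family of quadratics. It is a weighted version of the example in [4], which belongs to the classical family of chain constructions [9].

Let $n$ be even, put $\kappa_1=1$ and $\kappa_2=\dots=\kappa_n=n^{-q}$, and define
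$$f(x)=\frac12\sum_{j=1}^n\kappa_j\Big(x^{(j)}-x^{(j+1)}-\frac1{\kappa_j}\Big)^2,\qquad x^{(n+1)}:=0,\quad x_0:=0. \tag{6.1}$$
Its Hessian $A$ is tridiagonal. It is the sum of a rank one matrix of norm two and a positive semidefinite matrix of norm at most $4n^{-q}$. Thus (A), (S) and (V) hold with $L=6$, $M=0$ and $\chi=1$.

The vector $-g_0$ is the first coordinate vector, along which the curvature is one. So $H_0=I$ agrees with the usual initial scaling by $\delta_0^T\delta_0/\delta_0^T\gamma_0$.

We have $f^*=0$, $h_0\le\frac12n^{1+q}$ and $\lambda_n(A)\ge n^{-2-q}$, so we can take $R^2=2h_0n^{2+q}$. Keeping only the last $n/2$ terms of (6.1), we see that
$$|x^{(j)}|\le\tfrac14\ \text{ for all }j>n/2\quad\Longrightarrow\quad f(x)\ge\frac{n^{1+q}}{16}\ge\frac{R^2}{16\,n^{2+q}}. \tag{6.2}$$

**Theorem 3** *(i) Let $q\ge0$ and $N\ge1$. Every method with $x_{k+1}\in x_0+S_k$, applied to (6.1) with $n=2N$, gives*
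$$f(x_N)-f^*\ge R^2/\big(16(2N)^{2+q}\big).$$

*(ii) Let $q>0$ and $0<\eta<1$. For every large $N$ there is an $n$ with the following property. If the standard BFGS method with $H_0=I$ is applied to (6.1), and its Wolfe steps satisfy $|g_{k+1}^T\delta_k|\ge\eta|g_k^T\delta_k|$, then*
$$f(x_N)-f^*\ge cR^2(\ln N/N)^{2+q},$$
*where $c>0$ depends only on $q$ and $\eta$.*

Steps of the kind required in (ii) exist for $\eta=c_2$: one may take $1-c_2$ times the exact step.

*Proof* For (i), tridiagonality shows that only the first $N$ components of $x_N$ can be nonzero, so (6.2) applies.

For (ii), we show that only about $N/\ln N$ components can be appreciable. Introduce the weighted norm
$$|v|=\sum_{j=1}^n\frac{|v^{(j)}|}{\kappa_1\cdots\kappa_{j-1}}.$$
The operator norm of $A-I$ is at most five, both for $|\cdot|$, by inspection of its columns, and for $\|\cdot\|_A$.

Let $u_k=\delta_k/\|\delta_k\|_A$, and let $\Pi_k=I-u_ku_k^TA$ be the associated $A$-orthogonal projection. Formula (1.2) gives
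$$X_k:=H_kA-I=\Pi_{k-1}\cdots\Pi_0\,(A-I)\,\Pi_0\cdots\Pi_{k-1}.$$
Put $U_k^2=\sum_{j\le k}|u_j|^2$, so that $U_0=1$. A product of distinct projections among $\Pi_0,\dots,\Pi_k$ changes a vector $v$ by $\sum_j s_ju_j$, where $\sum_j s_j^2\le\|v\|_A^2$ by Pythagoras' theorem. It therefore increases $|v|$ by at most $U_k\|v\|_A$. Applying this on both sides of $A-I$, we obtain
$$|\Pi_kX_ku_k|\le5\cdot2U_k+5U_k=15U_k.$$

Let $\delta_k$ be $t_k$ times the exact step. Then $0<t_k<2$, $|1-t_k|\ge\eta$ and $\Pi_ke_{k+1}=e_k+\delta_k/t_k$. We insert this in $d_{k+1}=-H_{k+1}Ae_{k+1}$ and use $\Pi_kd_k=0$, which gives
$$t_kd_{k+1}=(1-t_k)\delta_k-\Pi_kX_k\delta_k.$$
The two terms on the right are $A$-orthogonal, so $t_k\|d_{k+1}\|_A\ge|1-t_k|\,\|\delta_k\|_A$. Hence $|u_{k+1}|\le|u_k|+15U_k/\eta$, and $U_{k+1}\le17U_k/\eta$.

Since $\|\delta_k\|_A\le2\sqrt{2h_0}$, it follows that $|x_N|\le2n^{(1+q)/2}(17/\eta)^N$. For $j>n/2$ we thus have
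$$|x_N^{(j)}|\le2\,n^{(1+q)/2-q(n/2-1)}(17/\eta)^N.$$
Let $n$ be the least even integer exceeding $CN/\ln N$, where $C$ is sufficiently large in terms of $q$ and $\eta$. Then the right side is at most $\frac14$ for large $N$, and (6.2) completes the proof. □

## 7 Conclusions/observations

Under (A) and (V) with $q>0$, and with the constants of the problem class fixed, the worst-case number of iterations needed to reach the error $\varepsilon$ has the following order.

| Method | Iterations |
|---|---|
| Standard BFGS with Wolfe steps | $\varepsilon^{-1/(2+q)}\log(1/\varepsilon)$ |
| Algorithm 2 with Wolfe steps and $\nu\ge q$ | $\varepsilon^{-1/(2+q)}$ |
| Best method with steps in the span of the gradients | $\varepsilon^{-1/(2+q)}$ |

The usual scaling on the first iteration does not remove the logarithm, whereas rescaling throughout the calculation does. This is consistent with the moderate but persistent savings observed in [2].

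For Algorithm 2, smoothness can replace the lower bound (V) on the Hessian. If $A$ has bounded trace, the choice $\nu=1$ gives $O(k^{-3})$ when the fourth derivative is Lipschitz, and $O(k^{-3}\log^2k)$ when the third is.

We have not optimized the constants, which are large, and we make no claim about the practical performance of (3.1). The results do not cover the geometric mean rule of [2] itself, or its limited memory algorithms. We also do not know whether Theorem 2 remains true with (S) in place of (V).

## References

1. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523 (1986)
2. Buhmann, M., Siegel, D.: Implementing and modifying Broyden class updates for large scale optimization. Comput. Optim. Appl. **78**, 181–203 (2021)
3. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
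4. Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)
5. Gill, P.E., Leonard, M.W.: Reduced-Hessian quasi-Newton methods for unconstrained optimization. SIAM J. Optim. **12**, 209–237 (2001)
6. Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664 (1992)
7. Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. Adv. Neural Inf. Process. Syst. **37**, 16810–16851 (2024)
8. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint (2023)
9. Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer, Cham (2018)
10. Oren, S.S., Luenberger, D.G.: Self-scaling variable metric (SSVM) algorithms, Part I. Manage. Sci. **20**, 845–862 (1974)
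11. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings, vol. IX, pp. 53–72. American Mathematical Society, Providence (1976)
12. Rodomanov, A., Nesterov, Y.: New results on superlinear convergence of classical quasi-Newton methods. J. Optim. Theory Appl. **188**, 744–769 (2021)
13. Tyurin, A., Pham, Q., Khrulkov, V., Oseledets, I.: LongTails: automated research in optimization. arXiv:2611.13872 (2026)
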